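# Optimal survey schemes can make stochastic gradient descent overfit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inclusion probabilities for stochastic gradient descent are usually chosen to minimize a variance computed conditionally on the data. We ask what this choice does to the risk on new data. For smooth convex losses, we prove matching upper and lower bounds on the worst-case excess risk of Horvitz-Thompson gradient descent. With $N$ observations and smoothness constant $\log^2N\le\beta\le\sqrt N/\log N$, equal probabilities reach the accuracy $N^{-1/2}$ with order $N$ sampled gradients. Probabilities proportional to the gradient norms need order $\beta N$. The scheme minimizing the asymptotic covariance may need order $\beta N^{3/2}$, the cost of full gradient descent. Both losses occur on problems where these schemes have at most half the variance of equal probability sampling at every parameter value.

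## 1. Introduction

Stochastic gradient descent (SGD) can be run with any survey design, provided that each sampled gradient is divided by its inclusion probability. Clémençon, Bertail, Chautru and Papa [4] call this Horvitz-Thompson gradient descent (HTGD) and single out two Poisson schemes. The first has probabilities proportional to the gradient norms and minimizes the variance of one step. The second measures these norms through the inverse Hessian and minimizes the trace of the asymptotic covariance of the iterates. Variance reduction also motivates importance sampling [9, 13, 18, 22] and determinantal mini-batches [2, 19].

The limit theorems of [4] are conditional on the data, whereas the aim of $M$-estimation is a small population risk. For smooth convex losses, stability arguments control this risk for uniform SGD [8, 10] and for every batch schedule independent of the data [15]. For data-dependent sampling, the closest results we know are the PAC-Bayesian bounds of [12, 23]. They involve the divergence of the whole sequence of draws from a fixed law, which typically grows with the number of iterations, and they leave open whether anything is really lost. Convex examples where gradient methods overfit are given in [1, 11, 16, 20], but outside the classical regime where the step is at most the inverse of the smoothness constant.

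One might expect the optimal schemes to be harmless in that regime. They are unbiased, and their variance lies between those of uniform SGD and of full gradient descent, which both generalize. We show that they can be polynomially worse than both, and we determine the exact order of the loss. This also shows that the independence assumption of [15] cannot be replaced by unbiasedness and small variance.

Section 2 fixes the framework and Section 3 states the results. Section 4 describes the problem behind the lower bounds. All proofs are in the Appendix.

## 2. Theoretical background

The letters $c,C$ denote positive absolute constants that may change from line to line. Norms are Euclidean (Frobenius for matrices), and $0/0=0$.

### 2.1. Smooth convex $M$-estimation

Let $Z_1,\dots,Z_N$ be independent copies of $Z$. For $\theta\in\mathbb R^q$, set
$$L(\theta)=\mathbb E\psi(Z,\theta),\qquad \widehat L_N(\theta)=\frac1N\sum_{i=1}^N\psi(Z_i,\theta),\qquad g_i(\theta)=\nabla_\theta\psi(Z_i,\theta).$$
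For $\beta\ge1$, the class $\mathcal P_\beta$ consists of all problems, in any dimension, such that:

- each $\psi(z,\cdot)$ is convex, 1-Lipschitz and $\beta$-smooth (its gradient is $\beta$-Lipschitz);
- $L$ has a minimizer $\theta^\circ$ with $\|\theta^\circ\|\le1$.

Every convex $\beta$-smooth function $F$ satisfies [14, Theorem 2.1.5]
$$F(\theta')\ge F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\frac1{2\beta}\|\nabla F(\theta')-\nabla F(\theta)\|^2.\tag{1}$$
We also use the Huber function $\chi_{\mu,\nu}(t)=\int_0^{t_+}\min(\mu t',\nu)\,dt'$. For a closed convex set $\mathcal C$, the function $\chi_{\mu,\nu}(\operatorname{dist}(\cdot,\mathcal C))$ is a Moreau envelope of $\nu\operatorname{dist}(\cdot,\mathcal C)$. It is therefore convex, $\nu$-Lipschitz and $\mu$-smooth.

### 2.2. Horvitz-Thompson gradient descent

A *design* assigns to the data and to $\theta$ a law for the inclusion indicators $(\epsilon_i)_{i\le N}$. Its inclusion probabilities $\pi_i(\theta)$ must be positive whenever $g_i(\theta)\neq0$. With a fresh draw at each step, HTGD computes
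$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\frac\gamma N\sum_{i=1}^N\frac{\epsilon_{i,t}}{\pi_i(\theta_t)}g_i(\theta_t),\qquad\bar\theta=\frac1T\sum_{t<T}\theta_t.$$
Let $V(\theta)$ be the mean squared error of the gradient estimator, given the data. For a matrix $Q$, the *$Q$-scheme* is the Poisson design (the indicators are independent) with
$$\pi_i(\theta)=\min\Big\{1,\ \frac{n\|Qg_i(\theta)\|}{\sum_j\|Qg_j(\theta)\|}\Big\}.$$
The *gradient scheme* is the case $Q=I$. The *Hessian scheme* of [4, Proposition 1] is the case $Q=H^{-1/2}$, where $H$ is the Hessian of $\widehat L_N$ at its minimizer. The *equal scheme* is the Poisson design with $\pi_i=n/N$.

A design, Poisson or not, is called *regular* if $\sum_i\pi_i\le n$ and $V\le1/n$ everywhere. The equal and gradient schemes are regular on $\mathcal P_\beta$.

Write
$$\tau=\gamma T,\qquad B=nT,\qquad h=\gamma/n=\tau/B.$$
The *budget* $B$ counts sampled gradients only, so the inclusion probabilities are treated as free. Throughout, the tuning $(n,\gamma,T)$ satisfies
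$$1\le n\le N/2,\qquad\gamma\le1/\beta,\qquad\tau\ge2.$$

## 3. Main results

Let $\mathcal E_{\rm eq}$ and $\mathcal E_{\rm grad}$ be the suprema over $\mathcal P_\beta$ of $\mathbb EL(\bar\theta)-L(\theta^\circ)$ for the equal and gradient schemes. Let $\mathcal E_{\rm reg}$ be the supremum over $\mathcal P_\beta$ and all regular designs. Define
$$R=\frac1\tau+h+\frac\tau N,\qquad\Psi(\delta)=\min\{\beta\delta,\sqrt\delta\}.$$

### 3.1. Upper bounds

**Theorem 1** (Excess risk). *We have*
$$\mathcal E_{\rm eq}\le CR,\qquad\mathcal E_{\rm grad}\le C\{R+\Psi(\beta h^2\tau)\},\qquad\mathcal E_{\rm reg}\le C\{R+\Psi(h\tau)\}.$$
*Moreover, every regular design satisfies $\mathbb E\widehat L_N(\bar\theta)-L(\theta^\circ)\le CR$.*

The additional terms thus do not appear in the training error. The first bound is of a known type [8, 10]. So is the next statement for uniform sampling [15, 21], but we need it for the gradient scheme too.

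**Proposition 1** (Baseline). *Both $\mathcal E_{\rm eq}$ and $\mathcal E_{\rm grad}$ are at least $cR$.*

### 3.2. Lower bounds for the optimal Poisson schemes

Our main result is that the two optimal schemes do incur the additional terms.

**Theorem 2** (Overfitting). *Let $N$ exceed an absolute constant and suppose that*
$$B\ge N/\log N,\qquad\sqrt{N/\log N}\le\beta\tau\le N.\tag{2}$$
*Let $1\le\kappa\le1/(\beta h)$ and $\phi=\min\{1,B/(N\log N)\}$. There exist a problem in $\mathcal P_\beta$ of dimension at most $N^5$, a deterministic diagonal matrix $Q$ with diagonal entries in $\{1,\kappa^{-1/2}\}$, and a set $\mathcal G$ of datasets of probability at least $0.9$, on which the following hold.*

*(a) $\widehat L_N$ has a unique minimizer, all the losses $\psi(Z_i,\cdot)$ are quadratic or affine near it, and $H^{-1/2}$ is proportional to $Q$. Hence the $Q$-scheme is the Hessian scheme.*

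*(b) At every $\theta$, the variance $V(\theta)$ of the $Q$-scheme is at most half that of the equal scheme.*

*(c) With conditional probability at least $3/4$, HTGD with the $Q$-scheme yields*
$$L(\bar\theta)-L(\theta^\circ)\ge c\,\phi\,\Psi(\phi^2\kappa\beta h^2\tau).$$

The two extreme values of $\kappa$ match Theorem 1.

**Corollary 1** (Exact rates). *If $N$ is large, (2) holds and $B\ge N\log N$, then, up to absolute constants,*
$$\mathcal E_{\rm eq}\asymp R,\qquad\mathcal E_{\rm grad}\asymp R+\Psi(\beta h^2\tau),\qquad\mathcal E_{\rm reg}\asymp R+\Psi(h\tau).$$

**Example.** Take $n=1$ and $T=\lceil N\log N\rceil$.

- With $\beta=1$ and the usual step $\gamma=T^{-1/2}$, the equal and gradient schemes have excess risk $O(\sqrt{\log N/N})$. That of the Hessian scheme can stay bounded away from zero.
- With $\beta=\tau=\sqrt N$, we have $\mathcal E_{\rm eq}\asymp N^{-1/2}$ but $\mathcal E_{\rm grad}\asymp1/\log N$, although $\gamma\beta\to0$.

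### 3.3. The sampling cost of statistical accuracy

No other choice of $(n,\gamma,T)$ removes the gap.

**Corollary 2** (Budgets). *Fix a sufficiently large constant $A$, and let $\log^2N\le\beta\le\sqrt N/\log N$ with $N$ large. Up to factors depending only on $A$, the smallest budget for which some tuning meets each requirement below is as follows.*

| Requirement | Smallest budget |
|---|---|
| $\mathcal E_{\rm eq}\le A/\sqrt N$ | $N$ |
| $\mathcal E_{\rm grad}\le A/\sqrt N$ | $\beta N$ |
| $\mathcal E_{\rm reg}\le A/\sqrt N$ | $\beta N^{3/2}$ |

The last lower bound comes from the Hessian scheme. Its order is the number of gradients used by full gradient descent with $\gamma=1/\beta$ and $\tau=\sqrt N$.

### 3.4. Fixed link functions

The partially biased sampling of [13], with a link function chosen independently of the data, keeps the gain in variance and incurs no additional term.

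**Proposition 2** (A safe scheme). *Let $p\ge1/2$ be a fixed function with $\mathbb Ep(Z)=1$, and suppose that $8\beta h\le1$. On $\mathcal P_\beta$, the Poisson design $\pi_i=\min\{1,np(Z_i)/N\}$ satisfies*
$$\mathbb EL(\bar\theta)-L(\theta^\circ)\le C\Big(\frac1\tau+hv+\frac\tau N\Big),\qquad v=\mathbb E\frac{\|\nabla_\theta\psi(Z,\theta^\circ)\|^2}{p(Z)}.$$

## 4. The least favorable problem

Under the gradient scheme, all sampled units with $\pi_i<1$ move the iterate by the same distance, however small their gradients. Our construction uses this to amplify a weak signal. Some units record the dataset in the iterate and plant a small seed in a direction that encodes it. The seed gives other units a tiny gradient in that direction. When one of them is drawn, the resulting full-size jump makes further jumps more likely. The direction is penalized only by observations absent from the dataset.

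Penalties that vanish on the sample go back to [17], and their implementation by codes to [5]. Storing the sample in the iterate is used in [11, 16, 20]. The new ingredient is the amplification through the inclusion probabilities, which works with smooth losses.

**Constants.** Let $f_0,c_1$ be small absolute constants, fixed in Appendix B, and let $s_0=10^{-5}$. Put
$$f=f_0\phi,\quad M=N^3,\quad\mu=\frac\beta2,\quad u=\frac\tau N,\quad b=\frac u{500},\quad s=\frac{s_0}{fN},\quad\sigma=\frac{s_0u}{30},$$
$$\rho=(10\beta\tau)^{-1/2},\qquad\ell=\frac{fh\sqrt\kappa}8,\qquad k^*=\lceil c_1\beta\tau\rceil,\qquad d=\frac{\ell\sqrt{k^*}}8.$$
A last parameter $\lambda\in(0,1/\kappa]$ is taken sufficiently small once all the others are fixed.

**Code.** Let $\mathcal A$ be the set of $a\in\{-1,0,1\}^M$ whose support size $|a|$ lies in $[1,2fN]$. By Hoeffding's inequality and a union bound, there are normalized sign vectors $(\tilde v_a)_{a\in\mathcal A}$ in dimension $O(N\log N)$ with pairwise inner products in $[-1/3,1/3]$. The unit vectors $v_a=(1/2,\sqrt3\,\tilde v_a/2)$ then satisfy
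$$0\le\langle v_a,v_{a'}\rangle\le\tfrac12\quad(a\ne a'),\qquad\operatorname{dist}\big(v_a,\operatorname{cone}\{v_{a'}:a'\ne a\}\big)\ge\tfrac12.\tag{3}$$
For the second property, take inner products with the unit vector $v_a-(1,0,\dots,0)$.

**Parameter.** Write $\theta=(w,x)$, where $w\in\mathbb R^M$ and $x$ is a matrix with columns $x_0,\dots,x_M$ in the space of the $v_a$. The dimension is $O(N^4\log N)$. Set $Q(w,x)=(w,x/\sqrt\kappa)$.

**Losses.** Define
$$F(\theta)=\max\Big\{0,\ \max_{a\in\mathcal A}\big[\langle a,w\rangle-b|a|-\langle v_a,x_0\rangle\big],\ \max_{a\in\mathcal A}\big[2\langle a,w\rangle-3u|a|\big]\Big\}$$
and let $\Phi(\theta)=\min_{\theta'}\{sF(\theta')+\frac\mu2\|\theta-\theta'\|^2\}$. This Moreau envelope is convex, $\mu$-smooth, nonnegative and zero at the origin. Its gradient is $s$ times a convex combination of the slopes of $F$, so that $\|\nabla\Phi\|\le3s\sqrt{fN}\le1/8$. By the optimality condition in its definition,
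$$\nabla\Phi(\theta)=sg\quad\text{if a piece of $F$ with slope $g$ is maximal at }\theta-sg/\mu.\tag{4}$$

For $y=(y_0,\dots,y_M)$, let $y_{-j}$ be $y$ with its coordinate $j$ set to zero. For $1\le j,k\le M$, introduce the closed convex sets
$$\mathcal K_j=\{y:\rho(\|y_{-j}\|-\sigma)\le y_j\},\qquad\mathcal D_j=\{x:x^Tv_a\in\mathcal K_j\text{ for all }a\in\mathcal A\},$$
$$\mathcal C_k=\big\{x:x_1,\dots,x_M\in\operatorname{cone}\{v_a:a_k\neq0\}\big\}.$$
An observation is of one of three types.

- With probability $f$, it is a *recorder*, with a uniform label $k\in\{1,\dots,M\}$ and an independent uniform sign $\xi$. Its loss is
$$-\xi w_k/2+\Phi(\theta)+\chi_{\mu,1/8}\big(\operatorname{dist}(x,\mathcal C_k)-d\big).$$
- With probability $1/2$, it is an *amplifier*, with a uniform label $j\in\{1,\dots,M\}$. Its loss is $\chi_{\mu,f/\sqrt\kappa}(\operatorname{dist}(x,\mathcal D_j))$.
- Otherwise, it is a *ridge unit*, with loss $\chi_{\lambda,f}(\|w\|)+\chi_{\kappa\lambda,f/\sqrt\kappa}(\|x\|)$.

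The ridge units and the last family of pieces in $F$ serve only to determine $H$. All these losses are convex, 1-Lipschitz and $\beta$-smooth. The linear term has mean zero, and the other terms are nonnegative and vanish at $0$. The problem therefore belongs to $\mathcal P_\beta$, with $\theta^\circ=0$ and $L(0)=0$.

## 5. Conclusion

The variance of a survey scheme does not determine the statistical accuracy of the resulting estimator. In the worst case over smooth convex problems, the schemes that are optimal given the data need polynomially more draws than equal probability sampling. This is compatible with the limit theorems of [4], where the data are fixed and the steps decrease to zero.

Our results concern constant steps. As in [1, 20], the least favorable problem is high-dimensional and depends on the tuning, so it says nothing about specific models such as logistic regression. It also relies on large Horvitz-Thompson weights. We do not know the exact rate when the probabilities follow the current gradient norms but are bounded below by a multiple of $n/N$.

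## Appendix A - Technical proofs

We write $\mathbb E_t$ for expectation given the data and the draws before step $t$, and set $\omega=1+1/T$.

### Proof of Theorem 1

The proof uses on-average stability as in [10], applied to the centered losses
$$D_i(\theta)=\psi(Z_i,\theta)-\psi(Z_i,\theta^\circ)-\langle g_i(\theta^\circ),\theta-\theta^\circ\rangle,\qquad\widehat D=\frac1N\sum_iD_i.$$
Each $D_i$ is nonnegative, convex, $\beta$-smooth and 2-Lipschitz, and (1) gives $\|\nabla D_i\|^2\le2\beta D_i$. For fixed $\theta$, its mean is $L(\theta)-L(\theta^\circ)$.

*Step 1: the training error.* Let $e=\nabla\widehat L_N(\theta^\circ)$, so that $\mathbb E\|e\|^2\le1/N$, and let $\Delta_t=\theta_t-\theta^\circ$. By (1) and $\gamma\beta\le1$,
$$\|\Delta_t-\gamma\nabla\widehat D(\theta_t)\|^2\le\|\Delta_t\|^2-2\gamma\widehat D(\theta_t).$$
Since $\nabla\widehat L_N=\nabla\widehat D+e$, unbiasedness and Young's inequality give
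$$\mathbb E_t\|\Delta_{t+1}\|^2\le\omega\|\Delta_t\|^2-2\gamma\widehat D(\theta_t)+2T\gamma^2\|e\|^2+\gamma^2V(\theta_t).\tag{5}$$
Multiply by $\omega^{-t-1}$, take expectations and sum, using $V\le1/n$ and $\omega^T\le3$. By convexity we obtain
$$\mathbb E\widehat D(\bar\theta)\le CR,\qquad\mathbb E\|\bar\theta-\theta^\circ\|^2\le C\tau R.$$
The last assertion of the theorem follows, because $\mathbb E\langle e,\bar\theta-\theta^\circ\rangle\le C\sqrt{\tau R/N}\le CR$.

*Step 2: reduction to stability.* Let $\bar\theta^{(i)}$ be the output when $Z_i$ is replaced by an independent copy. The expected excess risk equals $\mathbb ED_i(\bar\theta^{(i)})$. The properties of $D_i$ imply
$$D_i(\theta')\le2D_i(\theta)+2\Psi(\|\theta-\theta'\|^2).$$
As $\Psi$ is concave, any coupling of the runs yields
$$\mathbb EL(\bar\theta)-L(\theta^\circ)\le2\,\mathbb E\widehat D(\bar\theta)+2\max_i\Psi\big(\mathbb E\|\bar\theta-\bar\theta^{(i)}\|^2\big).\tag{6}$$

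Fix $i$ and mark the second run by primes. At step $t$, put $\delta_j=\|g_j-g'_j\|$ and $S^2=N^{-1}\sum_{j\ne i}\delta_j^2$. Let $U_t$ be the trace of the conditional covariance of the difference between the two gradient estimators. For $j\neq i$, (1) gives $\langle g_j-g_j',\theta_t-\theta_t'\rangle\ge\delta_j^2/\beta$, while $\delta_i\le2$. Arguing as for (5),
$$\mathbb E_t\|\theta_{t+1}-\theta'_{t+1}\|^2\le\omega\|\theta_t-\theta'_t\|^2-\frac\gamma\beta S^2+\frac{8T\gamma^2}{N^2}+\gamma^2U_t.\tag{7}$$

*Step 3: the couplings.* For a regular design, independent draws give $U_t\le2/n$. Iterating (7) bounds the mean squared distance by $C(\tau^2/N^2+h\tau)$.

For the equal scheme, identical draws give $U_t\le(S^2+4/N)/n$. Since $h\le1/\beta$, the term in $S^2$ is absorbed, and the bound becomes $C(\tau^2/N^2+h\tau/N)$.

For the gradient scheme, generate $\epsilon_j$ and $\epsilon_j'$ from the same uniform variable, independently over $j$. Let $\alpha=\sum_j\|g_j\|/n\le N/n$, and define $\alpha'$ likewise. Consider one unit, drop its index, and suppose first that $r=\|g\|$ and $r'=\|g'\|$ are positive. The odds $o=1/\pi-1$ satisfy $or=(\alpha-r)_+$. By symmetry, assume $o\le o'$. Then $\mathbb E_t[\epsilon\epsilon']=\pi'$, so the variance of $\epsilon g/\pi-\epsilon'g'/\pi'$ is
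$$o\delta^2+(o'-o)r'^2.$$
We have $o\delta\le or+o'r'\le\alpha+\alpha'$, as well as
$$(o'-o)r'=(\alpha'-r')_+-(\alpha-r)_++o(r-r')\le|\alpha-\alpha'|+\delta+o\delta.$$
Since $r'\le1$ and $or'\le\alpha'$, the variance is at most $4N\delta/n+|\alpha-\alpha'|$. This also holds if a gradient vanishes: for $g'=0$, the variance is at most $\alpha r=\alpha\delta$.

Sum over the units and use $|\alpha-\alpha'|\le\sum_j\delta_j/n$. This gives
$$U_t\le5(S+2/N)/n.$$
Because $5hS-S^2/\beta\le7\beta h^2$, iterating (7) now yields the bound $C(\tau^2/N^2+h\tau/N+\beta h^2\tau)$.

Finally, $\Psi$ is subadditive, $\Psi(\tau^2/N^2)\le\tau/N$, and $\Psi(h\tau/N)\le\beta h\tau/N\le\tau/N$. The three claims follow from (6). ∎

### Proof of Proposition 1

Take $q=1$. For the deterministic loss $\chi_{\nu,\nu}(|\theta-1|)$ with $\nu=1/(2\tau)$, unbiasedness gives $\mathbb E\bar\theta\le1/2$. By Jensen's inequality, the excess risk is at least $1/(16\tau)$.

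Next take $\psi(\xi,\theta)=\xi\theta/2+\chi_{1/\tau,\nu}(|\theta|)$, where $\xi$ is a uniform sign and $\nu=c_0\min(B,N)^{-1/2}$ with $c_0\le1/4$. Then
$$\bar\theta=X+Y+E,\qquad X=-\frac{\gamma(T-1)}{4N}\sum_i\xi_i,\qquad|E|\le\nu\tau,$$
where $Y$ is the sum over $(t,i)$ of the martingale increments
$$-\frac{T-1-t}T\cdot\frac\gamma N\Big(\frac{\epsilon_{i,t}}{\pi_i(\theta_t)}-1\Big)g_i(\theta_t).$$
As $Y$ is centered given the data, $\mathbb E|X+Y|\ge\mathbb E|X|\ge c\tau/\sqrt N$. The triangle inequality then gives $\mathbb E|X+Y|\ge\mathbb E|Y|/2$ as well.

Suppose that $B\le N/6$. All gradients have modulus in $[1/4,3/4]$, so both schemes have $n/(3N)\le\pi_i\le3n/N\le1/2$. The increments are therefore bounded by $3h$, and their conditional variances sum to a quantity $\langle Y\rangle\in[ch\tau,Ch\tau]$. Rosenthal's inequality [7, Theorem 2.12] bounds $\mathbb EY^4$ by a constant times the sum of $\mathbb E\langle Y\rangle^2$ and the fourth moments of the increments, hence by $C(h\tau)^2$. Hölder's inequality then gives $\mathbb E|Y|\ge c\sqrt{h\tau}=c\tau/\sqrt B$.

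For every $B$, a small $c_0$ thus ensures $\mathbb E|\bar\theta|\ge\nu\tau$. By Jensen's inequality, the excess risk is at least $\nu^2\tau/2\ge c(h+\tau/N)$. ∎

### Proof of Corollary 1

Combine Theorem 1, Proposition 1 and Theorem 2. For $\kappa=1$, the $Q$-scheme is the gradient scheme. For $\kappa=1/(\beta h)$, use the Hessian scheme on $\mathcal G$ and the equal scheme elsewhere. This design is regular by (b). ∎

### Proof of Corollary 2

For sufficiency, apply Theorem 1 with $n=1$, $T=B$ and $\gamma=\sqrt N/B$.

For necessity, let implicit constants depend on $A$. Proposition 1 forces $\tau\asymp\sqrt N$ and $B\gtrsim N$. This settles the first row and implies (2).

In the other two rows, $\mathcal E_{\rm grad}\le A/\sqrt N$. If $B<N\log N$, then $\phi\gtrsim1/\log N$ and $\phi^2\beta h^2\tau\asymp\beta/(\sqrt N\log^2N)$. Theorem 2 with $\kappa=1$ would give $\mathcal E_{\rm grad}\gtrsim\log N/\sqrt N$, a contradiction. So Corollary 1 applies.

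Since $\beta\le\sqrt N$, the bound $\Psi(\delta)\lesssim N^{-1/2}$ implies $\beta\delta\lesssim N^{-1/2}$. Taking $\delta=\beta\tau^3/B^2$ and $\delta=\tau^2/B$ gives the remaining rows. ∎

### Proof of Proposition 2

Let $\widehat v$ be the empirical version of $v$. Since $p\ge1/2$ and $\|\nabla D_i\|^2\le2\beta D_i$, we have $nV\le2\widehat v+8\beta\widehat D$. The last term of (5) is then at most $2\gamma h\widehat v+\gamma\widehat D(\theta_t)$, whence
$$\mathbb E\widehat D(\bar\theta)\le C(1/\tau+hv+\tau/N).$$
With common uniform variables, every unit $j\ne i$ has the same indicator in both runs, so $U_t\le(2S^2+8/N)/n$. Conclude as for the equal scheme. ∎

## Appendix B - Proof of Theorem 2

By (2), the quantities $fN$, $f\beta\tau$ and $T\ge\beta\tau$ tend to infinity with $N$, uniformly in the tuning. Let $I$ be the set of recorders in the dataset. Let $\mathcal G$ be the event that:

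- all labels are distinct;
- $0.9fN\le|I|\le1.1fN$;
- there are at least $N/3$ amplifiers and at least $N/3$ ridge units.

Its probability tends to one. Fix a dataset in $\mathcal G$, and put $a^*=\sum_{i\in I}\xi_ie_{k_i}\in\mathcal A$ and $v_*=v_{a^*}$, where the $e_k$ are coordinate vectors.

### The Hessian

Let $N_r$ be the number of ridge units, and consider the point
$$\widehat\theta=(\vartheta a^*,0),\qquad\vartheta=\frac{1/2-2s|I|}{\lambda N_r}.$$
As $\lambda\to0$, we have $\vartheta\to\infty$ uniformly on $\mathcal G$. For small $\lambda$, the piece $2\langle a^*,w\rangle-3u|a^*|$ is thus the strict maximum of $F$ near $\widehat\theta-(2sa^*/\mu,0)$. By (4), $\Phi$ is affine near $\widehat\theta$, with gradient $(2sa^*,0)$.

The terms involving $\mathcal C_k$ and $\mathcal D_j$ vanish near $x=0$, because $d,\sigma>0$. The ridge losses are quadratic near $\widehat\theta$, because $\lambda\|\vartheta a^*\|\le2\sqrt{f/N}<f$. The choice of $\vartheta$ now gives
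$$\nabla\widehat L_N(\widehat\theta)=0,\qquad\nabla^2\widehat L_N(\widehat\theta)=\frac{\lambda N_r}NQ^{-2}.$$
Together with convexity, this proves (a).

### The variance

For a recorder, $3/8\le\|Qg_i\|\le\|g_i\|\le3/4$ at every $\theta$. For any other unit, both $\|Qg_i\|$ and $\|g_i\|^2/\|Qg_i\|$ are at most $2f$. Hence
$$f/3\le m(\theta):=\frac1N\sum_i\|Qg_i(\theta)\|\le3f,\tag{8}$$
and the $Q$-scheme satisfies
$$V(\theta)\le\frac{m(\theta)}{nN}\sum_i\frac{\|g_i\|^2}{\|Qg_i\|}\le\frac{11f^2}n.$$
The equal scheme has variance $N^{-2}(N/n-1)\sum_i\|g_i\|^2\ge f/(16n)$. This proves (b) when $f_0\le1/352$.

### The trajectory

Let $\omega_{i,t}=\gamma\epsilon_{i,t}/(N\pi_i(\theta_t))$ be the weight of unit $i$ at step $t$. Set
$$W_{i,t}=\sum_{t'<t}\omega_{i,t'},\qquad\zeta_t=\mu\rho^2\sum_{i\text{ amplifier}}\omega_{i,t},$$
and $t_1=\lceil T/100\rceil$, $t_2=\lceil T/4\rceil$, $t_3=\lfloor T/2\rfloor$.

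*Step 1: a good event.* Let $G_t$ be the event, determined by the draws before step $t$, that:

1. no ridge unit has been drawn;
2. $|W_{i,t'}-ut'/T|\le u/1000$ for all $i\in I$ and $t'\le t$;
3. $\sum_{t'<t}\zeta_{t'}\le1/2$.

By (8), a drawn unit moves the iterate by at most $\max(\gamma/N,3fh\sqrt\kappa)$. The trajectory therefore stays in a ball that does not depend on $\lambda$. On this ball, the inclusion probabilities of the ridge units tend to zero uniformly with $\lambda$. So condition 1 fails by time $T$ with probability at most $0.01$ for small $\lambda$.

Freedman's inequality [6] states that a martingale started at zero, with increments bounded by $\Delta$ and predictable variation at most $\Sigma$, leaves $[-\eta,\eta]$ with probability at most $2\exp\{-\eta^2/(2\Sigma+2\Delta\eta)\}$. For $i\in I$, the martingale $W_{i,t}-ut/T$ does not move when $\pi_i=1$. Otherwise $\gamma/(N\pi_i)=hm/\|Qg_i\|\le8fh$. We may thus take $\Delta=8fh$ and $\Sigma=8fhu$. Since
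$$\frac u{fh}=\frac B{fN}\ge\frac{\log N}{f_0},$$
a union bound shows that condition 2 fails with probability at most $0.01$ for small $f_0$.

Finally, $\mathbb E\sum_{t<T}\zeta_t\le\mu\rho^2\tau=1/20$. With Markov's inequality, we conclude that $\mathbb P(G_T)\ge0.88$.

*Step 2: an invariant.* We show by induction that, on $G_t$, the matrix part of $\theta_t$ has the form
$$x=v_*y^T+ze_0^T,\qquad y\ge0,\quad z\perp v_*,\quad\|z\|\le\sigma/2,\quad\|x_0\|\le s\sum_{i\in I}W_{i,t}.\tag{9}$$
This holds at $t=0$. Assume it up to time $t$, on $G_t$.

Consider first the recorders. By (9), $x$ has remained in $\mathcal C_{k_i}$ for every $i\in I$, so their last loss term has never acted. Consequently
$$\Big\|w-\frac12\sum_{i\in I}W_{i,t}\xi_ie_{k_i}\Big\|_\infty\le2s\sum_{i\in I}W_{i,t}\le\frac b{40},\qquad\|x_0\|\le\frac b{40}.$$
Suppose that $t\ge t_1$. Let $g$ be the slope of the piece $\langle a^*,w\rangle-b|a^*|-\langle v_*,x_0\rangle$, and put $(w',x')=\theta_t-sg/\mu$. For large $N$ we have $s/\mu\le b/40$, so that
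$$\xi_iw'_{k_i}\ge2b\ \ (i\in I),\qquad|w'_k|\le\frac b{20}\ \ (a_k^*=0),\qquad\|w'\|_\infty\le u,\qquad\|x'_0\|\le\frac b{20}.$$
Each coordinate in which $a$ differs from $a^*$ lowers $\langle a,w'\rangle-b|a|$ by at least $0.95b$. This includes $a=0$, which corresponds to the zero piece. The terms in $x_0'$ compensate by at most $b/10$, and the pieces of the last family are negative. So (4) gives $\nabla\Phi(\theta_t)=sg$.

Thus, for $t\ge t_1$, a drawn recorder adds exactly $s\omega_{i,t}v_*$ to $x_0$. For $t<t_1$, it adds a nonnegative combination of the $v_a$ with total coefficient at most $s\omega_{i,t}$, which does not decrease $y_0$ by (3). Under condition 2, these early coefficients sum to at most $1.1s_0\cdot0.012u\le\sigma/2$.

Consider next an amplifier with label $j$, and set $r_j=\rho(\|y_{-j}\|-\sigma)-y_j$. Since $r_j\le\rho\|y_{-j}\|$, the projection of $y$ on $\mathcal K_j$ is
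$$y'=y-\frac{(r_j)_+}{1+\rho^2}\Big(\rho\frac{y_{-j}}{\|y_{-j}\|}-e_j\Big).$$
The projection of $x$ on $\{x:x^Tv_*\in\mathcal K_j\}$ is then $\tilde x=v_*y'^T+ze_0^T$. For $a\neq a^*$,
$$\tilde x^Tv_a=\langle v_*,v_a\rangle y'+\langle z,v_a\rangle e_0.$$
By (3) and (9), this is a convex combination of $y'$ and a point of $[-\sigma,\sigma]e_0\subset\mathcal K_j$. Hence $\tilde x$ lies in $\mathcal D_j$ and is also the projection of $x$ on $\mathcal D_j$. The gradient of the amplifier points along $x-\tilde x$, with norm
$$\|g_i\|=\min\big\{\mu(r_j)_+/\sqrt{1+\rho^2},\ f/\sqrt\kappa\big\}.\tag{10}$$

If the amplifier is drawn, it leaves $z$ unchanged and lowers each $y_l$, $l\neq j$, by at most $\mu\rho^2\omega_{i,t}y_l$. Its displacement has length at least $hm\sqrt\kappa\ge fh\sqrt\kappa/3$, so it adds at least $2\ell$ to $y_j$.

One step therefore multiplies each coordinate of $y$ by a factor in $[1-\zeta_t,1]$ and then adds a nonnegative amount. This proves (9) on $G_{t+1}$. By condition 3, every addition to $y$ keeps at least half its value afterwards. Between $t_1$ and $t_2$, the recorders add at least $0.9s_0\cdot0.23u\ge6\sigma$ to $y_0$. Hence, on $G_t$ with $t\ge t_2$,
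$$y_0\ge3\sigma,\qquad y_j\ge\ell\ \text{ for the label $j$ of each amplifier already drawn},\tag{11}$$
while $y_j=0$ for the other amplifiers.

*Step 3: amplification.* Suppose that $G_t$ holds, that $t\ge t_2$, and that exactly $k<k^*$ distinct amplifiers have been drawn. For $c_1\le1/7$, at least $N/6$ remain undrawn. By (11), each of them has
$$r_j\ge\tfrac23\rho\max(3\sigma,\ell\sqrt k).$$
The condition $\kappa\le1/(\beta h)$ gives $f/\sqrt\kappa\ge8\beta\ell$. By (8), the inclusion probability of an amplifier is at least $\min\{1,\gamma\|g_i\|/(24N\ell)\}$. Using (10), the independence of the indicators and $\gamma\beta\le1$, a new amplifier is drawn at step $t$ with conditional probability at least
$$P_k=c\gamma\beta\min\big\{1,\ \rho\max(\sigma/\ell,\sqrt k)\big\}.$$
The count can leave the value $k$ only once, so the expected number of such steps $t$ is at most $1/P_k$. Moreover,
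$$\sum_{k<k^*}\frac1{P_k}\le CT\Big(\frac1{\beta\tau}+\frac\ell{u\sqrt{\beta\tau}}+\sqrt{\frac{k^*}{\beta\tau}}\Big),$$
where $C$ does not depend on $f_0$ or $c_1$. Since $\ell\le f\sqrt{h/\beta}$, condition (2) gives
$$\frac\ell{u\sqrt{\beta\tau}}\le\frac{fN}{\beta\tau\sqrt B}\le f\sqrt{\frac{N\log N}B}\le f_0.$$
Choose $f_0$ and $c_1$ small enough that the sum is at most $T/50$ for large $N$. As $t_3-t_2\ge T/5$, Markov's inequality bounds by $0.1$ the probability that $G_T$ holds and fewer than $k^*$ amplifiers are drawn before $t_3$.

*Step 4: the risk.* With probability at least $0.78$, there are thus $k^*$ labels $j\ge1$ such that $y_j\ge\ell$ at all times $t\ge t_3$. The corresponding columns of the averaged matrix $\bar x$ are multiples of $v_*$ with coefficients at least $\ell/2$. For every label $k$ with $a_k^*=0$, (3) gives
$$\operatorname{dist}(\bar x,\mathcal C_k)\ge\ell\sqrt{k^*}/4=2d.$$
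At least half of all labels are of this kind, and the other contributions to $L$ are nonnegative. Therefore
$$L(\bar\theta)-L(0)\ge\frac f2\,\chi_{\mu,1/8}(d)\ge cf\,\Psi(d^2)\ge c\,\phi\,\Psi(\phi^2\kappa\beta h^2\tau).$$
This proves (c). ∎
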